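# The limits of uniform Bayes factor consistency in the partially linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the classes of alternatives on which a Bayes factor for a linear against a partially linear model can be uniformly consistent, and the best exponential rate. The errors are Gaussian with unknown variance, the design is random and nondegenerate, and the finite-dimensional parameters range over a compact set. For every class of functions bounded in $L^2$ we find an exponent that no prior can exceed. It is positive unless the class contains functions whose oscillations imitate Gaussian noise, possibly of variance zero, and in that case no test is uniformly consistent. One explicit prior is consistent under the null and attains every smaller exponent on every such class. In particular, neither smoothness nor compactness of the class is needed. For the functions bounded by $L$ we evaluate the exponent at small separations, and locate the detection boundary within a relative error $O(\sqrt{\log\log n/\log n})$. The same prior reaches this boundary, whereas centred Gaussian priors with continuous covariance attain no positive exponent on that class.

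*Keywords*: Bayes factor, Gauss–Hermite quadrature, Lower bound, Partially linear models, Uniform consistency, Young measures

## 1 Introduction

Consider independent observations $(w_i,y_i)$, $i\le n$, where $w_i=(d_i,x_i)$ has law $\mu$ on $[-1,1]^p\times[0,1]^q$. With $z_i=(1,d_i^t)^t$ and standard normal errors $\xi_i$ independent of the design, the competing models are

$$\mathcal M_0:\ y_i=z_i^t\gamma+\sigma\xi_i,\qquad \mathcal M_1:\ y_i=z_i^t\gamma+f(x_i)+\sigma\xi_i .$$

Write $\gamma=(\alpha,\beta)$, $\theta=(\gamma,\sigma)\in\Theta=\mathbb R^{p+1}\times(0,\infty)$ and $\lambda=(\gamma,\sigma,f)$. The priors are $\pi_0$ on $\theta$ and $\pi_1=\pi_p\otimes\pi_f$ on $\lambda$. Throughout, $\pi_0$ and $\pi_p$ are probability measures with positive continuous densities on $\Theta$. The Bayes factor in favour of $\mathcal M_1$ is

$$B_{10}=\frac{m_1}{m_0}=\frac{\int p^n_\lambda\,d\pi_1(\lambda)}{\int p^n_\theta\,d\pi_0(\theta)} .$$

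Let $K\subset\Theta$ be compact and let $\mathcal C$ be a class of functions, both nonempty. We say that the Bayes factor *attains the exponent* $\delta$ on $K\times\mathcal C$ if

$$\inf_{\lambda\in K\times\mathcal C}P^n_\lambda\big[B_{10}\ge e^{n\delta}\big]\to1 .$$

Consistency against nonparametric alternatives was studied by Dass and Lee (2004), Ghosal et al. (2008) and McVinish et al. (2009); see Chib and Kuffner (2016) for a review. At a fixed alternative the exponential rate is governed by the Kullback–Leibler divergence (Walker et al., 2004; Berrendero et al., 2026). Rousseau and Choi (2012) treat the uniform problem; see also Choi and Rousseau (2015). Their Theorem 3 gives an unspecified positive exponent on $L^2$-bounded classes on which

$$H(f)=\min_\gamma E\big(f(x)-z^t\gamma\big)^2$$

is bounded away from zero. It assumes a uniform lower bound on the prior mass of shrinking $L^2$ balls, which forces the class to be relatively compact. This restriction may look unavoidable. For bounded convex classes in the white noise and density models, Ermakov (2020, 2023) identifies compactness as the condition for uniformly consistent tests to exist.

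We show that it can be removed here, and we find exactly what replaces it. Section 2 gives a bound $\delta^*(K,\mathcal C)$ on the exponent of every prior, and constructs a single prior that attains all exponents below the bound. Section 3 treats the functions bounded by $L$. There the detection boundary for $H(f)$ is, up to a factor $1+O(\sqrt{v_n})$, the solution $v_n$ of

$$\frac{L^2}{2v_n}\log\frac{2\sigma^2}{v_n}=\log n .\tag{1.1}$$

Section 3 also shows that Gaussian process priors fall short on this class. Section 4 discusses the results, and the Appendix proves consistency under the null.

Several ideas come from earlier work. Abstract weak-topology criteria for uniform consistency go back to Le Cam and Schwartz (1960). Priors on finely oscillating step functions were used by Diaconis and Freedman (1993) and Barron et al. (1999) to produce inconsistency, and we use them for the opposite purpose. The work closest to Section 3 is Kotekal (2024), who shows that the noise variance in a normal means model with bounded means has minimax error of order $\log\log n/\log n$. This is also the order of $v_n$. What we add is the precise location (1.1) and its attainment by a Bayes factor with a fixed prior. Imitating a Gaussian by Gauss quadrature, and comparing mixtures through their moments, are known techniques (Wu and Verdú, 2010; Wu and Yang, 2020; Ma et al., 2024).

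## 2 General theorems

The following condition is in force throughout.

**CONDITION (D).** The law $\mu_x$ of $x$ has a Lebesgue density bounded between two positive constants, and $\Sigma=E\operatorname{Cov}(d\mid x)$ is positive definite.

We write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. The positive constants $c,C$ may change from line to line, and are uniform over compact sets of $(\gamma,\sigma)$.

### 2.1 A bound for all priors

A *Young measure* $\nu$ is the law of a pair $(x,U)$ with $x\sim\mu_x$ and $U$ real (Valadier, 1990). We require $EU^2<\infty$, write $\nu_x$ for the law of $U$ given $x$, and take $U$ independent of $d$ given $x$. A function $f$ is identified with the law of $(x,f(x))$.

For a class $\mathcal C$ bounded in $L^2$, let $\overline{\mathcal C}$ be its closure under weak convergence of these laws. This is a compact set of Young measures with bounded second moments. For example, for any law $F$ on $\mathbb R$, the Riemann–Lebesgue lemma gives

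$$F^{-1}\big(\{m x^{(1)}\}\big)\longrightarrow\mu_x\otimes F\qquad(m\to\infty).\tag{2.1}$$

Here $F^{-1}$ is the quantile function (set to $0$ at $0$), $\{\cdot\}$ is the fractional part, and $x^{(1)}$ is the first coordinate. We call $\nu$ *Gaussian* if $\nu=\mu_x\otimes\mathcal N(a,v)$ for some $a\in\mathbb R$ and $v\ge0$.

Let $H(\nu)=\min_\gamma E(U-z^t\gamma)^2$, with minimiser $\gamma_\nu=(\alpha_\nu,\beta_\nu)$. Conditional independence gives

$$E(U-z^t\gamma)^2=E\big(U-\alpha-\beta^tE[d\mid x]\big)^2+\beta^t\Sigma\beta .$$

Also $\operatorname{Var}U\le2H(\nu)+2\operatorname{Var}(\beta_\nu^td)$. Hence

$$|\beta_\nu|^2+\operatorname{Var}U\le CH(\nu).\tag{2.2}$$

Let $P_{\gamma,\sigma,\nu}$ be the law of $(w,\,z^t\gamma+U+\sigma\xi)$, and put $g_x=\nu_x*\phi_\sigma$. Define

$$I(\nu,\sigma)=\min_{\theta}KL(P_{\gamma,\sigma,\nu},P_\theta)=E\log g_x(U+\sigma\xi)+\tfrac12\log\big(2\pi e(\sigma^2+H(\nu))\big).\tag{2.3}$$

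The logarithm is integrable, by boundedness of $g_x$ and Jensen's inequality. The minimum is attained at $\theta_\nu=(\gamma+\gamma_\nu,\sqrt{\sigma^2+H(\nu)})$. Finally, set

$$\delta^*=\delta^*(K,\mathcal C)=\inf\{I(\nu,\sigma):\nu\in\overline{\mathcal C},\ (\gamma,\sigma)\in K\}.$$

**Lemma 1.** *If $\nu_k\to\nu$ weakly, the corresponding laws of $(w,U)$ converge weakly. Moreover, for every $\nu\in\overline{\mathcal C}$, every $n$ and every test $\varphi$,*

$$\inf_{f\in\mathcal C}E^n_{\gamma,\sigma,f}\,\varphi\le E^n_{\gamma,\sigma,\nu}\,\varphi .$$

*Proof.* For bounded continuous $a,b$ we have $E[a(w)b(U)]=E[\bar a(x)b(U)]$, where $\bar a=E[a\mid x]$. Approximate $\bar a$ in $L^1(\mu_x)$ by a continuous function. The error is uniform in $k$, because all the $\nu_k$ have marginal $\mu_x$. This proves the first claim.

If $f_k\to\nu$, then $P^n_{\gamma,\sigma,f_k}\to P^n_{\gamma,\sigma,\nu}$ weakly for fixed $n$. All these laws have densities at most $(2\pi\sigma^2)^{-n/2}$ with respect to $(\mu\otimes\mathrm{Leb})^n$. By tightness we may suppose that $\varphi$ has bounded support. Approximating it in $L^1((\mu\otimes\mathrm{Leb})^n)$ by bounded continuous functions shows that its expectations converge. □

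**Theorem 1.** *Let $\mathcal C$ be bounded in $L^2$ and let $K$ be compact.*

*(i) For every sequence of proper priors on $\mathcal M_1$, possibly depending on $n$, and every $\delta>\delta^*$,*

$$\inf_{\lambda\in K\times\mathcal C}P^n_\lambda\big[B_{10}\ge e^{n\delta}\big]\to0 .$$

*(ii) We have $\delta^*=0$ if and only if $\overline{\mathcal C}$ has a Gaussian element. In that case there is $\theta\in\Theta$ such that $\inf_{\lambda\in K\times\mathcal C}E^n_\lambda\varphi\le E^n_\theta\varphi$ for every $n$ and every test $\varphi$.*

*Proof.* The divergence $KL$ is jointly weakly lower semicontinuous, and the minimisers $\theta_\nu$ stay in a compact subset of $\Theta$. By Lemma 1, $I$ is therefore lower semicontinuous on the compact set defining $\delta^*$. So $\delta^*=I(\nu,\sigma)$ for some $\nu\in\overline{\mathcal C}$ and $(\gamma,\sigma)\in K$. Let $P_*=P_{\gamma,\sigma,\nu}$, with density $p_*$.

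(i) Fix $0<\eta<(\delta-\delta^*)/3$. Markov's inequality gives $P_*^n[m_1/p_*^n>e^{n\eta}]\le e^{-n\eta}$. Choose a compact neighbourhood $N$ of $\theta_\nu$ on which $KL(P_*,P_\theta)\le\delta^*+\eta$. By Jensen's inequality and the law of large numbers,

$$\log\frac{m_0}{p_*^n}\ge\log\pi_0(N)+\sum_{i=1}^n\int_N\log\frac{p_\theta}{p_*}(w_i,y_i)\,\frac{d\pi_0(\theta)}{\pi_0(N)}\ge-n(\delta^*+2\eta)$$

with probability tending to one. Thus $P_*^n[B_{10}\ge e^{n\delta}]\to0$, and Lemma 1 gives (i).

(ii) If $I(\nu,\sigma)=0$, then $g_x$ is the $\mathcal N(z^t\gamma_\nu,\sigma^2+H(\nu))$ density for almost every $w$. Thus $\beta_\nu^td$ is a function of $x$, so $\beta_\nu=0$. Taking Fourier transforms gives $\nu_x=\mathcal N(\alpha_\nu,H(\nu))$. Conversely, a Gaussian $\nu$ satisfies $P_{\gamma,\sigma,\nu}=P_{\theta_\nu}$. Then $I(\nu,\sigma)=0$, and Lemma 1 gives the last assertion. □

### 2.2 A prior that reaches the bound

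Let $\Gamma$ give mass $2^{-|i|}/3$ to each integer $i$. For $j\ge1$, let $\mathcal G_j$ be the set of laws of the form

$$G=(1-2^{-j^2})G'+2^{-j^2}\Gamma$$

that have variance at least $1/j$, where $G'$ is a probability on $j^{-1}\mathbb Z\cap[-j,j]$ whose masses are multiples of $2^{-j^2}$. This set is nonempty (take $G'$ uniform on $\{-1,1\}$), and $\log|\mathcal G_j|\le Cj^4$. The component $\Gamma$ ensures that

$$-C-j^2-|t|\le\log(G*\phi_\tau)(t)\le C\qquad(G\in\mathcal G_j),\tag{2.4}$$

uniformly for $\tau$ in a compact subset of $(0,\infty)$.

The prior $\pi_f^*$, which depends only on $q$, is defined in three steps.

1. Draw independent integers $j,m\ge1$, with probabilities proportional to $e^{-j^3}$ and $m^{-2}$.
2. Divide $[0,1]^q$ into *coarse* cubes $Q$ of side $1/j$, and these into *fine* cubes $S$ of side $1/(jm)$. Independently draw each $G_Q$ uniformly from $\mathcal G_j$ and each $T_S$ uniformly from $[0,1]$.
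3. With $Q(x)$ and $S(x)$ the cubes containing $x$, set
$$f(x)=G_{Q(x)}^{-1}\big(\{T_{S(x)}+jm\,x^{(1)}\}\big).$$

Given $j$, $m$ and $(G_Q)$, the values of $f$ at points of distinct fine cubes are independent, with laws $G_{Q(x)}$. Also, every realisation of $f$ has distribution $G_Q$ under the uniform measure on $Q$. By (D) and (2.2), every realisation therefore satisfies

$$jf(x)\in\mathbb Z,\qquad Ef(x)^4\le Cj^4,\qquad H(f)\ge c/j.\tag{2.5}$$

**Theorem 2.** *Take $\pi_f=\pi_f^*$, and let $K$ be compact.*

*(i) $\inf_{\theta\in K}P^n_\theta\big[\log B_{10}\le-\frac14(\log n)^{6/5}\big]\to1$.*

*(ii) For every class $\mathcal C$ bounded in $L^2$, the Bayes factor attains every exponent $\delta<\delta^*(K,\mathcal C)$ on $K\times\mathcal C$.*

Theorems 1 and 2 immediately give the following characterisation.

**Corollary 1.** *For $\mathcal C$ bounded in $L^2$ and $K$ compact, the following are equivalent.*

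*(a) Some sequence of tests has type I error tending to zero at each $\theta\in\Theta$, and power tending to one uniformly on $K\times\mathcal C$.*

*(b) $\overline{\mathcal C}$ has no Gaussian element.*

*(c) The Bayes factor based on $\pi_f^*$ attains a positive exponent on $K\times\mathcal C$.*

**Remark 1.** If $\mathcal C$ is relatively compact in $L^2$, then $\overline{\mathcal C}$ is its $L^2$ closure. In this case, which is that of Rousseau and Choi (2012), $\delta^*=\inf_{K\times\mathcal C}\frac12\log(1+H(f)/\sigma^2)$.

**Remark 2.** Tail conditions can replace smoothness. Let $\mathcal C=\{f:E\exp(|f(x)/L|^a)\le2,\ H(f)\ge\epsilon\}$. If $a>2$, every $\nu\in\overline{\mathcal C}$ satisfies the same two inequalities, so (b) holds for every $\epsilon>0$. If $0<a\le2$ and $\epsilon$ is small, (2.1) with $F=\mathcal N(0,2\epsilon)$ shows that (b) fails.

Part (i) of Theorem 2 is proved in the Appendix. For part (ii) we need two lemmas. Let $\Omega_n$ be the event that $\|x_i-x_l\|_\infty>n^{-3}$ for all $i\ne l$. Its probability is at least $1-Cn^{2-3q}$, which tends to one.

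**Lemma 2.** *For $(\gamma,\tau)$ in a compact subset of $\Theta$ and $n\ge2$, we have $m_0\ge n^{-C}p^n_{(\gamma,\tau)}$. If $\pi_f=\pi_f^*$, then on $\Omega_n$, for every $j$ and every choice of $G_Q\in\mathcal G_j$,*

$$m_1\ge n^{-C}e^{-Cj^{q+4}}\prod_{i=1}^n(G_{Q(x_i)}*\phi_\tau)(y_i-z_i^t\gamma).$$

*Proof.* For $\tau'>\tau$, the Cauchy–Schwarz inequality gives $(t+a)^2/\tau'^2\le t^2/\tau^2+a^2/(\tau'^2-\tau^2)$. Hence $p^n_{\gamma',\tau',f}\ge e^{-C}p^n_{\gamma,\tau,f}$, for all $f$ and all data, whenever $|\gamma'-\gamma|\le1/n$ and $1+1/n\le\tau'/\tau\le1+2/n$. These $(\gamma',\tau')$ have mass at least $cn^{-p-2}$ under both $\pi_0$ and $\pi_p$. Taking $f=0$ proves the first bound.

For the second, keep only the given $j$ and $(G_Q)$, and $m=n^3$. This choice has probability at least $cn^{-6}e^{-j^3}|\mathcal G_j|^{-j^q}$. On $\Omega_n$ the $x_i$ lie in distinct fine cubes, so integrating over $(T_S)$ gives the product. □

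The next lemma moves half of the noise variance into the function.

**Lemma 3.** *Fix $R>0$ and a compact range of values $\sigma>0$, and put $\tau=\sigma/\sqrt2$. There are $c,C,j_0$ such that, for $j\ge j_0$, every such $\sigma$ and every law $F$ on $[-R,R]$, some $G\in\mathcal G_j$ satisfies*

$$\log(G*\phi_\tau)(t)\ge\log(F*\phi_\sigma)(t)-e^{-cj^2}-Ct^2\,\mathbf 1\{|t|>cj\}\qquad(t\in\mathbb R).$$

*Proof.* Let $G_0$ give mass $j^{-1}(F*\phi_\tau)(a)$ to each $a\in j^{-1}\mathbb Z$. Poisson summation gives $j^{-1}\sum_a\phi_s(a-b)=1+O(e^{-cj^2})$, uniformly in $b\in\mathbb R$ and $s\ge\sigma/2$. So $G_0$ has total mass $1+O(e^{-cj^2})$. The identity

$$\phi_\tau(t-a)\phi_\tau(a-u)=\phi_\sigma(t-u)\,\phi_{\sigma/2}\big(a-\tfrac{t+u}2\big)$$

likewise shows that $G_0*\phi_\tau=(1+O(e^{-cj^2}))\,F*\phi_\sigma$.

Restrict $G_0$ to $[-j,j]$ and normalise it. Round its masses down to multiples of $2^{-j^2}$, put the remainder at $0$, and mix with $\Gamma$. The resulting law $G$ differs from $G_0$ by $O(j^2e^{-cj^2})$ in total variation. Its atoms have mass at most $C/j$ and are $1/j$ apart, so its variance is bounded below by a positive constant. For large $j$ we thus have $G\in\mathcal G_j$ and

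$$\|G*\phi_\tau-F*\phi_\sigma\|_\infty\le e^{-c_1j^2}$$

with some $c_1>0$. If $c$ is small and $|t|\le cj$, then $(F*\phi_\sigma)(t)\ge\phi_\sigma(|t|+R)\ge e^{-c_1j^2/2}$, which gives the claim. For $|t|>cj$ it follows from (2.4). □

*Proof of Theorem 2(ii).* Suppose the assertion fails. Along a subsequence there are then $\lambda_n=(\gamma_n,\sigma_n,f_n)\in K\times\mathcal C$ with $P^n_{\lambda_n}[B_{10}<e^{n\delta}]$ bounded away from zero, $\sigma_n\to\sigma$ and $f_n\to\nu\in\overline{\mathcal C}$. Let $r=U+\sigma\xi$ under $\nu$, and fix $0<\eta<(\delta^*-\delta)/3$.

We first approximate $g_x$. Let $F^{(l)}_x$ be the conditional law of $U$, clipped to $[-l,l]$, given the dyadic cube of side $2^{-l}$ containing $x$. By martingale convergence, $(F_x^{(l)}*\phi_\sigma)(t)\to g_x(t)$ in $L^1(\mu_x)$ for each $t$. Since all these densities are uniformly bounded, $(F_x^{(l)}*\phi_\sigma)(r)\to g_x(r)$ in probability.

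Let $F_x$ be the mixture of $F_x^{(l)}$, with weight $e^{-\eta}$, and the point mass at $0$. Then $|\log(F_x*\phi_\sigma)(r)|\le C_\eta(1+r^2)$ for all $l$. By dominated convergence, for large $l$,

$$E\log(F_x*\phi_\sigma)(r)\ge E\log g_x(r)-2\eta .$$

Fix such an $l$, and apply Lemma 3 on each cube, with $j$ a large multiple of $2^l$. As $Er^2<\infty$, we obtain $b_x=G_{Q(x)}*\phi_{\sigma/\sqrt2}$ with

$$E\log b_x(r)\ge E\log g_x(r)-3\eta.\tag{2.6}$$

Now put $r_i=y_i-z_i^t\gamma_n$. By Lemma 1, $(w_i,r_i)$ converges in law to $(w,r)$, and its second moments are bounded. Consider any function of $(w,r)$ that is almost surely continuous and grows at most linearly in $r$. By uniform integrability and Chebyshev's inequality, its sample average converges in probability to its limiting expectation. This applies to $\log b_x(r)$, by (2.4). Lemma 2 and (2.6) now give

$$n^{-1}\log m_1\ge E\log g_x(r)-3\eta-o_P(1).$$

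It also applies to $zr$, $zz^t$ and $r^2\wedge M$. Letting $M\to\infty$, we find

$$\hat s^2:=\min_{\gamma}\frac1n\sum_i(r_i-z_i^t\gamma)^2\ge Er^2-E[zr]^tE[zz^t]^{-1}E[zr]-o_P(1)=\sigma^2+H(\nu)-o_P(1).$$

Since $m_0\le\sup_\theta p_\theta^n=(2\pi e\hat s^2)^{-n/2}$, (2.3) yields $n^{-1}\log B_{10}\ge I(\nu,\sigma)-3\eta-o_P(1)$. As $I(\nu,\sigma)-3\eta>\delta$, this is a contradiction. □

## 3 Application to bounded regression functions

Fix $L>0$ and consider

$$\mathcal C(L,\epsilon)=\{f:\|f\|_\infty\le L,\ H(f)\ge\epsilon\},\qquad 0<\epsilon<L^2 .$$

Every element of its closure has $|U|\le L$ and $H(\nu)\ge\epsilon$, and so is not Gaussian. Thus $\delta^*>0$, although the functions are only assumed measurable.

### 3.1 The exponent and the detection boundary

The function

$$\Psi_\sigma(v)=\frac{L^2}{2v}\log\frac{2\sigma^2}{v}$$

decreases from $\infty$ to $0$ on $(0,2\sigma^2]$. Let $v_n=v_n(\sigma)$ solve $\Psi_\sigma(v_n)=\log n$. To first order, $v_n\sim L^2\log\log n/(2\log n)$.

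**Theorem 3.** *Let $K$ be compact. There is $A>0$ such that the following hold with $\epsilon_n^\pm(\sigma)=v_n(1\pm A\sqrt{v_n})$.*

*(i) For $(\gamma,\sigma)\in K$, as $\epsilon\to0$,*

$$\delta^*\big(\{(\gamma,\sigma)\},\mathcal C(L,\epsilon)\big)=\exp\Big\{-\Psi_\sigma(\epsilon)+O\big(\epsilon^{-1/2}\log(1/\epsilon)\big)\Big\}.$$

*(ii) Let $(\gamma,\sigma)\in K$ and $\theta_n=(\gamma,(\sigma^2+\epsilon_n^-)^{1/2})$. Every sequence of tests satisfies*

$$\inf_{f\in\mathcal C(L,\epsilon_n^-)}E^n_{\gamma,\sigma,f}\,\varphi_n\le E^n_{\theta_n}\varphi_n+o(1).$$

*(iii) With the prior $\pi_f^*$,*

$$\inf_{(\gamma,\sigma)\in K}\ \inf_{f\in\mathcal C(L,\epsilon_n^+(\sigma))}P^n_{\gamma,\sigma,f}[B_{10}\ge n]\to1 .$$

Thus, at separation $\epsilon_n^-$, any procedure that is uniformly consistent on compact subsets of the null has worst-case power tending to zero. At separation $\epsilon_n^+$ the Bayes factor of Theorem 2 is uniformly consistent, without knowledge of $L$, $\sigma$ or $\mu$.

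The proof rests on matching bounds for how closely a bounded variable can imitate Gaussian noise. In both lemmas, $F$ has mean zero and variance $v$, $g=F*\phi_\sigma$, and $s^2=\sigma^2+v$.

**Lemma 4.** *For all small $v$ there is such an $F$, with finite support in $(-L,L)$, for which*

$$\chi^2(g,\phi_s):=\int\frac{(g-\phi_s)^2}{\phi_s}\le Cv^{-3}e^{-\Psi_\sigma(v)} .$$

*Proof.* Let $k=\lfloor L^2/(4v)\rfloor$, and let $W$ follow the $k$-point Gauss–Hermite law. This is the spectral measure, at the first coordinate, of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. Thus $W$ is symmetric, $EW^2=1$ and $|W|<2\sqrt k$. Let $F$ be the law of $\sqrt v\,W$.

Give a Dyck path the weight equal to the product of the heights reached by its up-steps. Then $E\xi^{2i}$ is the total weight of the paths of length $2i$, and $EW^{2i}$ is the weight of those that stay below height $k$. Each weight is at most $i!$. By reflection, at most $\binom{2i}{i-k}$ paths reach height $k$. So $\Delta_i=E\xi^{2i}-EW^{2i}$ vanishes for $i<k$, and $0\le\Delta_i\le i!\binom{2i}{i-k}$ for $i\ge k$.

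Put $a=v/\sigma^2$. Using $\phi_s\ge(\sigma/s)\phi_\sigma$ and expanding $(g-\phi_s)/\phi_\sigma$ in Hermite polynomials, we get

$$\chi^2(g,\phi_s)\le\frac s\sigma\sum_{i\ge k}\frac{a^{2i}\Delta_i^2}{(2i)!}\le\frac s\sigma\sum_{i\ge k}a^{2i}\binom{2i}{i-k}^2\binom{2i}{i}^{-1}.$$

Now $\binom{2i}{i-k}a^{i-k}\le(1+a)^{2i}$ and $\binom{2i}i\ge4^i/(2i+1)$. When $(1+a)^4\le2$, the right side is therefore at most $Ck(1+a)^{4k}(a/2)^{2k}$. The claim follows from $ka=O(1)$ and $2k\ge L^2/(2v)-2$. □

**Lemma 5.** *Fix $R\ge0$. There are $v_0,C>0$ such that, if $v\le v_0$ and $F$ is supported on an interval of length $2L+R\sqrt v$, then*

$$h^2:=\int\big(\sqrt g-\sqrt{\phi_s}\big)^2\ge\exp\big\{-\Psi_\sigma(v)-Cv^{-1/2}\log(1/v)\big\}.$$

*Proof.* Let $k$ be the least integer with

$$4\sqrt k-10>2L/\sqrt v+R,\tag{3.1}$$

so that $k=L^2/(4v)+O(v^{-1/2})$. Let $\sqrt v\,W\sim F$, $\rho=v/s^2$ and $Y=\sqrt\rho\,W+\sqrt{1-\rho}\,\xi$. Then $sY$ has density $g$.

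Write $\psi_l$ for the Hermite polynomials, orthonormal under $\mathcal N(0,1)$. They satisfy $E\psi_l(Y)=\rho^{l/2}E\psi_l(W)$ and

$$E\psi_l(u+\xi)^2=\sum_{i\le l}\binom li\frac{u^{2i}}{i!}\le e^{2|u|\sqrt l}.$$

Since $|\sqrt\rho\,W|\le C$ and $\phi_{\sqrt{1-\rho}}\le C\phi_1$, it follows that $E\psi_l(Y)^2\le e^{C\sqrt k}$ for $l\le2k$. For $l\ge1$, the Cauchy–Schwarz inequality gives $|E\psi_l(Y)|\le h\,(2+2E\psi_l(Y)^2)^{1/2}$. Therefore

$$|E\psi_l(W)|\le h\,\rho^{-l/2}e^{C\sqrt k}\qquad(1\le l\le2k).$$

We now use the product formula

$$\psi_a\psi_b=\sum_{i\le a\wedge b}\Big[\binom ai\binom bi\binom{a+b-2i}{a-i}\Big]^{1/2}\psi_{a+b-2i}.$$

For $a,b\le k$, its $i$th coefficient is at most $2^{k-i}k^i/i!$. Summing over $i$ gives

$$\big|E\psi_a(W)\psi_b(W)-\mathbf 1\{a=b\}\big|\le D:=h\,(2/\rho)^ke^{C\sqrt k+k\rho/2}.\tag{3.2}$$

Let $\ell=\lceil\sqrt k\,\rceil$ and $\omega_\pm=\ell^{-1/2}\sum_{a=k-\ell}^{k-1}(\pm1)^a\psi_a$. The recurrence $t\psi_a=\sqrt{a+1}\,\psi_{a+1}+\sqrt a\,\psi_{a-1}$ shows that

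$$E\omega_\pm(\xi)^2=1,\qquad\pm E[\xi\,\omega_\pm(\xi)^2]\ge2(1-1/\ell)\sqrt{k-\ell+1}\ge2\sqrt k-4 .$$

By (3.2), replacing $\xi$ by $W$ changes these expectations by at most $\ell D$ and $2\sqrt k\,\ell D$ respectively. If $D\le k^{-2}$ and $k$ is large, we obtain

$$\pm\frac{E[W\omega_\pm(W)^2]}{E[\omega_\pm(W)^2]}\ge2\sqrt k-5 .$$

Both ratios are weighted means of $W$, so they differ by at most $2L/\sqrt v+R$. This contradicts (3.1). Hence $D>k^{-2}$. Since $k\rho=O(1)$, this gives $h^2\ge e^{-C\sqrt k}(\rho/2)^{2k}$. Finally, $2k\log(2/\rho)=\Psi_\sigma(v)+O(v^{-1/2}\log(1/v))$. □

*Proof of Theorem 3.* Take $F$ from Lemma 4 with $v=\epsilon$. The functions $f_m$ in (2.1) have $H(f_m)\to\epsilon$ and $\sup_m\|f_m\|_\infty<L$. Multiplying them by $(\epsilon/H(f_m))^{1/2}$ shows that $\nu^\epsilon=\mu_x\otimes F$ belongs to the closure of $\mathcal C(L,\epsilon)$. With $\theta=(\gamma,\sqrt{\sigma^2+\epsilon})$,

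$$I(\nu^\epsilon,\sigma)\le\chi^2(P_{\gamma,\sigma,\nu^\epsilon},P_\theta)\le C\epsilon^{-3}e^{-\Psi_\sigma(\epsilon)}.\tag{3.3}$$

In the other direction, let $\nu$ be any element of that closure, and now let $F$ be the law of $U-z^t\gamma_\nu$. It has mean zero and variance $v=H(\nu)\in[\epsilon,L^2]$. By (2.2), it is supported on an interval of length $2L+R\sqrt v$, with $R$ depending only on $\mu$.

The bound of Lemma 5 increases with $v$ for $v\le v_0$, if $v_0$ is small. For $v\ge v_0$ we have $h^2\ge c$ by compactness, since no law with bounded support equals $\mathcal N(0,v)$. Passing from the data to the residual $y-z^t(\gamma+\gamma_\nu)$ can only reduce the divergence. Hence, for small $\epsilon$,

$$I(\nu,\sigma)\ge KL(g,\phi_s)\ge h^2\ge\exp\big\{-\Psi_\sigma(\epsilon)-C\epsilon^{-1/2}\log(1/\epsilon)\big\}.\tag{3.4}$$

Together, (3.3) and (3.4) prove (i).

Next, $v\Psi_\sigma(v)$ is decreasing, so for large $n$,

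$$\Psi_\sigma(\epsilon_n^-)\ge(1+A\sqrt{v_n})\log n,\qquad\Psi_\sigma(\epsilon_n^+)\le\big(1-\tfrac A2\sqrt{v_n}\big)\log n.\tag{3.5}$$

Note that $\sqrt{v_n}\log n\asymp v_n^{-1/2}\log(1/v_n)$. At $\epsilon=\epsilon_n^-$, the $\chi^2$ divergence in (3.3) is therefore $o(1/n)$. The total variation distance between the $n$-fold products tends to zero, and Lemma 1 gives (ii).

For (iii), let $f\in\mathcal C(L,\epsilon_n^+)$, and define $\gamma_f,F,g,s,h$ as above with $\nu=f$. All the following estimates are uniform in $(\gamma,\sigma,f)$. By (3.4) and (3.5), $nh^2\ge\exp(v_n^{-1/2})$ if $A$ is large. This exceeds every power of $\log n$.

The residuals $r_i=y_i-z_i^t(\gamma+\gamma_f)$ are independent with density $g$. Apply Lemmas 2 and 3 with $j=\lceil\log n\rceil$. Since $\max_i|r_i|=O_P(\sqrt{\log n})$, with probability tending to one

$$\log m_1\ge\sum_i\log g(r_i)-C(\log n)^{q+4}.$$

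We have $E[z_ir_i]=0$, $Er_i^2=s^2$ and $Er_i^4\le C$. Hence $\bar s^2=n^{-1}\sum_ir_i^2$ equals $s^2+O_P(n^{-1/2})$, and the least squares residual variance is $\hat s^2=\bar s^2-O_P(1/n)$. It follows that

$$\log m_0-\sum_i\log\phi_s(r_i)\le\frac n2\Big(\frac{\bar s^2}{s^2}-1-\log\frac{\hat s^2}{s^2}\Big)=O_P(1).$$

Finally, $E\prod_i(\phi_s/g)^{1/2}(r_i)=(1-h^2/2)^n$. By Markov's inequality, $\sum_i\log(g/\phi_s)(r_i)\ge nh^2/2$ with probability at least $1-e^{-nh^2/4}$. Thus, with probability tending to one, $\log B_{10}\ge nh^2/2-C(\log n)^{q+4}\ge\log n$. □

### 3.2 Gaussian process priors

The examples of Rousseau and Choi (2012) are Gaussian series priors and their random truncations. The next result covers both when the basis functions are continuous and uniformly bounded, as for the trigonometric basis. For those priors, the conclusion of their Theorem 3 does not extend to $\mathcal C(L,\epsilon)$.

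**Theorem 4.** *Let $\kappa$ be a continuous covariance kernel on $[0,1]^q$. Let $\pi_f$ be a mixture of centred Gaussian process laws whose kernels $\kappa'$ all have $\kappa-\kappa'$ positive semidefinite. Then, for $0<\epsilon<L^2$, every $(\gamma,\sigma)$ and every $\delta>0$,*

$$\inf_{f\in\mathcal C(L,\epsilon)}P^n_{\gamma,\sigma,f}\big[B_{10}\ge e^{n\delta}\big]\to0 .$$

*Proof.* Let $\nu=\mu_x\otimes F$ with $F$ uniform on $\{-L,L\}$. By (2.1), $\nu$ lies in the closure of $\mathcal C(L,\epsilon)$. By Lemma 1, it suffices to show that $\log B_{10}\le o_P(n)$ under $P_*=P_{\gamma,\sigma,\nu}$. Under this law, the vector $r=(y_i-z_i^t\gamma)_i$ is independent of the design. Its entries are independent and centred, with variance $s^2=\sigma^2+L^2$.

By Mercer's theorem, $\kappa$ is a finite-rank kernel plus a positive semidefinite kernel whose diagonal is uniformly as small as we please. So there is $\eta_n\to0$ such that, for every design, the matrix $(\kappa(x_i,x_l))$ has at most $\eta_nn$ eigenvalues above $\eta_n^2$. Let $\Pi$ project onto the orthogonal complement of the corresponding eigenvectors and of the $p+1$ columns of the design matrix $Z$.

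Put $f^n=(f(x_i))_i$. Under each component of the prior, $\Pi f^n$ is centred Gaussian with covariance at most $\eta_n^2$ times the identity. Hence

$$\pi_f\big[|\Pi f^n|^2>\eta_nn\big]\le2^{n/2}e^{-n/(4\eta_n)}.$$

Let $m_1'$ be the contribution of these $f$ to $m_1$. The expectation of $m_1'/p_*^n$ obeys the same bound, and $p_*^n\le(2\pi\sigma^2)^{-n/2}$. Thus $n^{-1}\log m_1'\to-\infty$ in probability.

Since $E|r-\Pi r|^2\le s^2(\eta_nn+p+1)$, all remaining $f$ and all $\gamma'$ satisfy

$$|y-Z\gamma'-f^n|\ge|\Pi r|-\sqrt{\eta_nn}=\sqrt n\,(s-o_P(1)).$$

Maximising the likelihood over the variance gives $m_1\le(2\pi es^2)^{-n/2}e^{o_P(n)}$. By Lemma 2, $m_0\ge n^{-C}p^n_{(\gamma,s)}=(2\pi es^2)^{-n/2}e^{o_P(n)}$. □

## 4 Discussion

Under Condition (D), Theorems 1 and 2 determine both the $L^2$-bounded classes on which uniform consistency is possible and the supremum of the attainable exponents. Prior mass near the true function is not the right requirement for this problem. At a given sample size, a rapidly oscillating function behaves like a mixing distribution, and the prior only needs to imitate that distribution. The resulting guarantees under $\mathcal M_1$ carry over to any prior that contains $\pi_f^*$ as a mixture component, because $m_1$ is linear in the prior.

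The gain beyond compact classes uses the Gaussian error law, and this cannot be avoided. By Lemma 1, every test that is uniformly consistent on $\mathcal C(L,\epsilon)$ also rejects a linear model whose errors are $\sigma\xi\pm L$ with fair random signs. A user who regards such errors as belonging to the null must give up uniformity over this class.

We have not determined the behaviour at $\delta=\delta^*$, or inside the window between $\epsilon_n^-$ and $\epsilon_n^+$. The rate under $\mathcal M_0$ in Theorem 2(i) has not been optimised.

## 5 Appendix: Proof of Theorem 2(i)

Fix $\theta_0=(\gamma_0,\sigma_0)\in K$; all bounds are uniform in $\theta_0$. Let $J=\lceil(\log n)^{2/5}\rceil$. The prior probability of $j>J$ is at most $Ce^{-J^3}$. By (2.5), we can choose $\eta=c/J$ so that $H(f)\ge4\eta$ whenever $j\le J$.

Put $r_i=y_i-z_i^t\gamma_0$. Let $N_n$ be a $1/n$-net of $\{\gamma:|\gamma-\gamma_0|\le n\}$ with at most $n^C$ points. Let $A_n$ be the event that

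$$\frac1n\sum_ir_i^2\le\sigma_0^2+\eta\tag{5.1}$$

and that, for all $j\le J$ and $\gamma'\in N_n$,

$$\frac1n\sum_i\cos\big(2\pi j(y_i-z_i^t\gamma')\big)\le e^{-2\pi^2j^2\sigma_0^2}+n^{-1/4}.\tag{5.2}$$

Under $\theta_0$ each cosine has mean at most $e^{-2\pi^2j^2\sigma_0^2}$. The inequalities of Chebyshev and Hoeffding therefore give $P^n_{\theta_0}(A_n)\to1$.

Now take any $\lambda=(\gamma,\sigma,f)$ with $f$ drawn at a level $j\le J$, and let $M=E_\lambda r_1^2$. By the definition of $H$ and (2.5),

$$M\ge\sigma^2+4\eta,\qquad|\gamma-\gamma_0|\le C(J+\sqrt M),\qquad E_\lambda r_1^4\le C(J^4+M^2).$$

*Case 1: $M\ge\sigma_0^2+2\eta$.* Then $M\ge c$ and $u:=M-\sigma_0^2-\eta\ge c\eta M$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Chernoff's method bound the probability of (5.1). They give

$$P^n_\lambda(A_n)\le\exp\Big(-\frac{nu^2}{2E_\lambda r_1^4}\Big)\le e^{-cn/J^6}.$$

*Case 2: $M<\sigma_0^2+2\eta$.* Then $\sigma^2\le\sigma_0^2-2\eta$ and $|\gamma-\gamma_0|\le CJ$. For large $n$, choose $\gamma'\in N_n$ within $1/n$ of $\gamma$. Since $jf$ takes integer values,

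$$E_\lambda\cos\big(2\pi j(y-z^t\gamma')\big)\ge e^{-2\pi^2j^2\sigma^2}-\frac{CJ}n\ge e^{-2\pi^2j^2\sigma_0^2}+\eta e^{-CJ^2}-\frac{CJ}n .$$

As $J^2=o(\log n)$, this exceeds the right side of (5.2) by at least $n^{-1/4}$ for large $n$. Hoeffding's inequality gives $P_\lambda^n(A_n)\le e^{-\sqrt n/2}$.

Combining the two cases with the prior bound for $j>J$,

$$E^n_{\theta_0}\Big[\mathbf 1_{A_n}\frac{m_1}{p^n_{\theta_0}}\Big]=\int P^n_\lambda(A_n)\,d\pi_1(\lambda)\le Ce^{-J^3}.$$

By Markov's inequality, $m_1\le e^{-J^3/2}p^n_{\theta_0}$ with probability tending to one. Lemma 2 then gives $\log B_{10}\le C\log n-J^3/2\le-\frac14(\log n)^{6/5}$ for large $n$. □
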